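# On the Complexity Exponent of the Forward-Difference Stopping Test When Step-sizes Are Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ting's derivative-free minimization algorithms stop when the forward-difference gradient is smaller than a tolerance $\varepsilon$, and they shrink the difference step-size with the square of the last move. We find what this test costs when the step-size, common to all $n$ coordinates, may not fall below a fixed floor. Consider strongly convex functions with Lipschitz gradient and condition number at most $\kappa$, where $\kappa>1$, and put $\delta=(\kappa-1)/(\kappa+1)$. For each $n$ that is large in terms of $\kappa$, the optimal worst-case number of evaluations satisfies, as $\varepsilon\to0$,

$$c\,\varepsilon^{-\delta^2n/2+O(n^{5/6})}\le N(\varepsilon)\le C\,\varepsilon^{-\delta^2n/2}.$$

Here $c$ and $C$ depend on $n$ and $\kappa$, and the constant in the exponent depends on $\kappa$ alone. The lower bound holds for randomized algorithms that choose the step-size adaptively, receive exact gradients and know the minimizer. For a fixed step-size we also obtain the exact randomized order, $\varepsilon^{-(m-1)/2}$ with $m=\lfloor\delta^2n\rfloor$, whenever $m\ge2$ and $\delta^2\lfloor n/m\rfloor>1$.

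Keywords: derivative-free, minimization, stopping test, lower bound.

## 1. Introduction

Ting [14] adapted Powell's class of minimization algorithms [12] to forward differences. The global convergence theorem of [14] concerns the difference gradient $\bar g(x^k,h^k)$, and the algorithms stop when this vector is small. The step-size is required to satisfy $\|h^k\|\le C_1\|x^k-x^{k-1}\|^2$, so it tends to zero with the moves. In practice the step-size has a floor. On a smooth strongly convex function the test can still be passed, since $\bar g(\cdot,h)$ has a zero for every $h$. One may therefore hope to keep fast termination without sending $h$ to zero.

We show that this is impossible, and we determine the leading term of the complexity exponent. Without a floor, $O(\log(1/\varepsilon))$ evaluations suffice. With a floor on a step-size common to all coordinates, the exponent of $1/\varepsilon$ is

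$$\frac n2\Big(\frac{\kappa-1}{\kappa+1}\Big)^2+o(n)$$

for each fixed condition number $\kappa>1$. In this statement $\varepsilon$ tends to zero first, and then $n$ to infinity.

Published analyses keep the tolerance at or above the truncation error, which is of order $h\sqrt n$ [2]. The bounds of Cartis, Gould and Toint [3] let the step-size shrink, and implicit filtering [9] reduces it once $\|\bar g\|$ falls below a multiple of $h$. Recent lower bounds for exact function values [6, 10, 15] concern convex minimization, whose cost is at most polynomial in $n$ and logarithmic in $1/\varepsilon$. Exponents that grow with the dimension are known for general fixed point problems [4, 5, 8], and we use the lower bound of Chen and Teng [5]. Those results do not apply directly, because all components of $\bar g$ come from one well-conditioned convex function. Our task is to find how many dimensions of a fixed point problem such a function can hold without creating other, easily found zeros.

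Section 2 defines the problem. Section 3 proves the upper bound. Section 4 gives the reduction from fixed points and the exact orders for a fixed step-size. Section 5 proves the main lower bound, for every condition number and a variable step-size. Section 6 applies the results to the algorithms of [14].

## 2. The class of functions and algorithms

We write $|\cdot|$ for the Euclidean norm and its subordinate matrix norm, $|\cdot|_1$ for the $\ell_1$ norm, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. Functions of one variable act on vectors componentwise.

Let $n\ge2$ and $0<\delta<1$. The class $\mathcal F(n,\delta)$ consists of the functions

$$f(x)=\tfrac12|x|^2+\varphi(x),\qquad |\nabla\varphi(x)-\nabla\varphi(x')|\le\delta|x-x'|, \tag{2.1}$$

whose minimizer $x^*$ satisfies $|x^*|\le1$. Condition (2.1) says that $f$ is $\mu$-strongly convex, $\mu=1-\delta$, with a $(1+\delta)$-Lipschitz gradient. Every function of condition number at most $\kappa=(1+\delta)/(1-\delta)$ has a multiple of this form. A larger bound on $|x^*|$ would change only the constants below.

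For $h>0$ define

$$\bar g(x,h)_i=\frac{f(x+he_i)-f(x)}h,\qquad F(x)=\bar g(x,1).$$

Ting allows a separate step-size for each coordinate. If these may be tuned independently above a floor, the test loses its meaning. Indeed, wherever all partial derivatives are at most $-1$, there are $h_i>1$ with $f(x+h_ie_i)=f(x)$. We therefore use a common step-size, and scale the floor to be $1$.

An algorithm evaluates $f$ exactly at adaptively chosen points, possibly at random. Only evaluations are counted. Let $N(\varepsilon)$ be the least budget with which some algorithm returns, for every $f\in\mathcal F(n,\delta)$ and with probability at least $2/3$, a pair $(x,h)$ such that

$$|\bar g(x,h)|\le\varepsilon,\qquad h\ge1. \tag{2.2}$$

Define $N_1(\varepsilon)$ in the same way with $h=1$ prescribed, so that $N\le N_1$. All our lower bounds remain true if an evaluation also returns $\nabla f$. Bounds in $\varepsilon$ refer to $\varepsilon\to0$, with constants depending on $n$ and $\delta$.

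**Lemma 2.1:** For $f\in\mathcal F(n,\delta)$ we have $DF=I+J$, where

$$\|J(x)\|_{\rm Frobenius}\le\delta\sqrt n,\qquad |J(x)-J(x')|\le2\sqrt n\,|x-x'|. \tag{2.3}$$

Moreover $|\bar g(x,h)-\nabla f(x)|\le h\sqrt n$, and $x^TF(x)\ge|x|$ when $|x|\ge(3+\sqrt n)/\mu$.

**Proof:** Row $i$ of $J$ is $\nabla\varphi(x+e_i)-\nabla\varphi(x)$, which gives (2.3). Taylor's formula bounds each component of $\bar g-\nabla f$ by $(1+\delta)h/2$. Finally $|\nabla f(0)|\le2$, so $x^TF(x)\ge\mu|x|^2-(2+\sqrt n)|x|$. ∎

By Brouwer's theorem $F$ has a zero, so (2.2) can always be met.

Without the floor the test is cheap. The iteration $x^+=x-\bar g(x,h)$ satisfies $|x^+-x^*|\le\delta|x-x^*|+h\sqrt n$. With $h=\mu\varepsilon/(4\sqrt n)$ it reaches $|\bar g|\le\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

## 3. Global Convergence with a Fixed Step-size

In this section $m=\max(1,\lfloor\delta^2n\rfloor)$ and $\varepsilon<1$. By (2.3), at most $m$ singular values of $J$ can reach $1$, so the set where $F$ is small is at most $m$-dimensional. Bounding dimension by singular values is an idea familiar from attractors [7]. We combine it with the pruning of cubes, as in [1], and with bisection guided by a boundary invariant, as in [4].

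Let $Q=[-r,r]^n$, where $r$ is the least power of two with $r\ge(3+\sqrt n)/\mu$. Call a closed dyadic subcube of side $a$ and center $c$ *live* if $|F(c)|\le na$, and *dead* otherwise.

**Lemma 3.1:** If a box in $Q$ has sides at most $\ell$, and $a\le\ell$, then $O((\ell/a)^m)$ live cubes of side $a$ meet the box.

**Proof:** The $(m+1)$st singular value of $J$ is at most $\delta\sqrt{n/(m+1)}=1-\gamma$, where $\gamma>0$. Cover $Q$ by $O(1)$ balls, on each of which $J$ is within $\gamma/2$ of its value $J_0$ at the center. Fix one ball, and let $V$ project onto the $m$ leading right singular vectors of $J_0$. Since $|J_0u|\le\sqrt n|Vu|+(1-\gamma)|u|$, any two points of the ball satisfy

$$|F(x)-F(x')|\ge\tfrac\gamma2|x-x'|-\sqrt n\,|V(x-x')|.$$

Hence two live centers in the ball with $|V(c-c')|\le a$ are within $O(a)$ of each other. The projections of the centers in question lie in an $m$-dimensional set of diameter $O(\ell)$. Cover it by $O((\ell/a)^m)$ sets of diameter $a$. Each accounts for $O(1)$ centers. ∎

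**Theorem 3.2:** A deterministic algorithm finds $x$ with $|F(x)|\le\varepsilon$ from $O(\varepsilon^{-m/2})$ function values. With randomization,

$$N_1(\varepsilon)=O\big(\varepsilon^{-(m-1)/2}+\log^2(1/\varepsilon)\big).$$

**Proof:** Let $\eta$ be the largest power of two with $n^{3/2}\eta^2\le\varepsilon$, and let $G$ be the piecewise multilinear interpolant of $F$ on the grid of mesh $\eta$. By (2.3), $|G-F|\le\varepsilon$, so it suffices to find a zero of $G$. We know that

$$x^TG(x)>0\ \text{ on }\partial Q,\qquad F(c)^TG(x)>0\ \text{ on a dead cube of side }a\ge\eta. \tag{3.1}$$

The first inequality follows from Lemma 2.1. The second holds because $G(x)$ is a convex combination of values of $F$ on the cube, all within $na$ of $F(c)$. In particular $G$ has degree $1$ on $Q$.

To *resolve* a set $\Sigma\subseteq Q$, start from $Q$ and subdivide every live cube that meets $\Sigma$, down to side $\eta$. Then evaluate $F$ at the vertices of the resulting live cubes of side $\eta$ that meet $\Sigma$. Now $G$ is known on these cubes, and we stop if it has a zero on one of them. The rest of $\Sigma$ is covered by dead cubes. Resolving $Q$ itself finds a zero, at cost $O(\eta^{-m})$ by Lemma 3.1. This is the deterministic algorithm.

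The randomized algorithm keeps a grid box on which $G$ has nonzero degree, initially $Q$.

Step 1: Let $\ell$ be the longest side of the box. If $\ell<3\eta$, evaluate $F$ at all its nodes and return a zero of $G$.

Step 2: Choose uniformly a grid hyperplane that crosses the middle third of a longest side. Resolve its intersection with the box.

Step 3: Keep one of the two parts on which $G$ has nonzero degree, and go to Step 1.

Such a part exists by additivity of the degree, and finding it needs no further evaluations. To see this, consider the continuous maps that satisfy (3.1) on $\partial Q$ and on the dead cubes found so far, and that agree with $G$ where $G$ is known. They form a convex set, and none vanishes on the boundary of either part. So they all have the same degree as $G$ on each part.

In Step 2 there are at least $\ell/(6\eta)$ choices, and a cube of side $a\ge\eta$ meets at most $2a/\eta$ of them. By Lemma 3.1, the expected number of live cubes of side $a\le\ell$ that meet the cut is $O((\ell/a)^{m-1})$. For each $a>\ell$ the number is at most $3^n$. One cut therefore has expected cost $O((\ell/\eta)^{m-1}+\log(1/\eta))$.

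Every $n$ cuts multiply $\ell$ by at most $2/3$. The expected total is thus $O(\eta^{-(m-1)}+\log^2(1/\eta))$, and Markov's inequality gives the bound on $N_1$. ∎

## 4. Lower Bounds for a Fixed Step-size

A *labelling* of $\Gamma=\{-M,\dots,M\}^m$ is a map $\lambda:\Gamma\to\{0,\pm e_1,\dots,\pm e_m\}$ with two properties. First, $v+\lambda(v)\in\Gamma$ for all $v$. Second, points at distance $1$ in the maximum norm never carry opposite nonzero labels. Every labelling has a zero. We need the following published result.

**Theorem 4.1** (Chen and Teng [5, Theorem 2.2]): For fixed $m\ge2$, every randomized algorithm that finds a zero of a labelling makes $\Omega(M^{m-1})$ expected queries in the worst case.

A *ramp* of width $s>0$ is a smooth nondecreasing function $d:\mathbb R\to\mathbb R$ that has finite $C^2$ norm and vanishes exactly on $[-s,s]$. Multiplying by a constant makes this norm as small as we wish.

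Let $f_0$ be strongly convex on $\mathbb R^b$ with Lipschitz gradient, and let $F_0$ be its difference gradient for $h=1$. We call $f_0$ *$m$-flat* if there are a $b\times m$ matrix $U$ with orthonormal columns and a ramp $d$ of width $s<1/(4\sqrt m)$ such that the zero set of $F_0$ is $Z=U[-s,s]^m$ and

$$F_0(x)=(I-UU^T)x+U\,d(U^Tx)\quad\text{in a neighborhood of }Z. \tag{4.1}$$

Let $\Psi(c_0)$ be the set of smooth functions of $C^2$ norm at most $c_0$ that are supported in the balls of radius $1/2$ about $e_1,\dots,e_b$.

**Lemma 4.2:** Let $f_0$ be $m$-flat, $m\ge2$, and let $c_0>0$. Suppose an algorithm finds $x$ with $|F(x)|\le\varepsilon$, with probability at least $2/3$, for every $f=f_0+\psi$ with $\psi\in\Psi(c_0)$. Then it needs $\Omega(\varepsilon^{-(m-1)/2})$ evaluations of $f$ and $\nabla f$.

**Proof:** Extend a given labelling to $\mathbb Z^m$ by putting $\lambda(v)=-{\rm sign}(v_j)e_j$ outside $\Gamma$, where $j$ is the first index with $|v_j|>M$. Then for all $v$,

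$$\lambda(v)=-e_j\ \Rightarrow\ v_j>-M,\qquad \lambda(v)=e_j\ \Rightarrow\ v_j<M. \tag{4.2}$$

It follows that neighbors still never carry opposite nonzero labels.

Let $\omega\ge0$ be smooth, with compact support in $(-1,1)^m$ and with integer translates summing to $1$. Let $\rho$ be smooth, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/2$. Put $\eta=s/M$ and

$$w(u)=-c_1\eta^2\sum_v\omega(u/\eta-v)\lambda(v),\qquad W(x)=\rho(x)\,Uw(U^Tx),\qquad \psi(z)=\sum_iW_i(z-e_i).$$

For a small $c_1>0$, independent of $M$ and $\lambda$, we have $\psi\in\Psi(c_0)$ and $|\psi|=O(\eta^2)$. One evaluation of $f=f_0+\psi$ and its gradient needs at most $2^m$ labels. For $|x|\le1/4$ we have $F=F_0+W$.

Take an open neighborhood of $Z$, inside the ball of radius $1/4$, on which (4.1) holds. Outside it $|F_0|$ is bounded below by a positive constant, because it has no zeros there and tends to infinity with $|x|$. So for small $\eta$ and $\varepsilon$, every $x$ with $|F(x)|\le\varepsilon$ lies in this neighborhood. There

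$$U^TF(x)=d(u)+w(u),\qquad u=U^Tx.$$

The points $v$ with $\omega(u/\eta-v)>0$ are mutual neighbors, and the heaviest has weight at least $2^{-m}$. Suppose its label is $-e_j$. None of the others has label $e_j$, so $w_j(u)\ge2^{-m}c_1\eta^2$. By (4.2), $u_j>-s$, so $d(u_j)\ge0$. Hence $|F(x)|\ge2^{-m}c_1\eta^2$. The label $e_j$ gives the same bound.

Choose $M$ of order $\varepsilon^{-1/2}$ with $2^{-m}c_1\eta^2>\varepsilon$. A successful output then identifies a zero of $\lambda$. One more query checks success, so we may repeat the algorithm until it succeeds. Theorem 4.1 completes the proof. ∎

From now on $\Delta=\{p\in\mathbb R^b:p\ge0,\ \mathbf 1^Tp\le1\}$. The next proof starts from a smoothed maximum of affine functions, of the kind used in smooth convex interpolation [13].

**Theorem 4.3:** If $m\ge2$ and $\delta^2\lfloor n/m\rfloor>1$, then $N_1(\varepsilon)=\Omega(\varepsilon^{-(m-1)/2})$.

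**Proof:** Let $b=\lfloor n/m\rfloor\ge2$ and $b^{-1/2}<\delta_0<\delta$. We first build a $1$-flat function on $\mathbb R^b$. Put $P=\mathbf 1\mathbf 1^T/b$, $A=\delta_0I+P$, $\nu=(\delta_0^2-1/b)/(4\delta_0)$, and

$$H(z)=\max_{p\in\Delta}\Big\{z^TAp-\frac{|Ap|^2}{4\delta_0}-\nu\mathbf 1^Tp\Big\}.$$

The function $H$ is convex. Its gradient is $Ap(z)$, where $p(z)$ is the maximizer, and is $2\delta_0$-Lipschitz. Hence

$$f_1(z)=\tfrac12(1+\delta_0)|z|^2-H(z)+c\,\mathbf 1^Tz$$

satisfies (2.1) with $\delta_0$. It is invariant under permutations, so we can choose $c$ to make its difference gradient $F_1$ vanish at $0$.

Since $\nu>0$, we have $p(z)=0$ near $z=0$. At $z=p=e_i$, the gradient in $p$ of the expression in braces is

$$\frac{\delta_0^2e_i-\mathbf 1/b}{2\delta_0}-\nu\mathbf 1.$$

Its $i$th component is $\nu>0$ and the others are negative. So $p(z)=e_i$ near $z=e_i$, and therefore

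$$F_1(x)=(1+\delta_0)x-Ax=(I-P)x\quad\text{near }0.$$

Each component of $F_1(t\mathbf 1)$ is nondecreasing in $t$, because its derivative is

$$(1+\delta_0)\big[1-\mathbf 1^Tp(t\mathbf 1+e_i)+\mathbf 1^Tp(t\mathbf 1)\big]\ge0.$$

Let $U=\mathbf 1/\sqrt b$, and let $\beta$ be smooth, with $\beta(r)=0$ for $r\le1/4$ and $\beta(r)=1$ for $r\ge1/2$. Add to $f_1$ the term

$$b^{-1/2}\,\beta\big(|(I-P)z|\big)\,d\big(U^Tz-b^{-1/2}\big).$$

If the ramp $d$ has small $C^2$ norm, the sum $f_2$ satisfies (2.1) with a constant below $\delta$. Since $|(I-P)e_i|\ge2^{-1/2}$, the term adds $Ud(U^Tx)$ to $F_1(x)$ near the line $\mathbb R\mathbf 1$. For small width $s$ this gives (4.1), and by monotonicity the zeros on that line are exactly $U[-s,s]$.

There are no other zeros. On the line through $x+e_i$ and $x+e_j$, the symmetric function $f_2$ is an even, strictly convex function of $z_i-z_j$. So $f_2(x+e_i)=f_2(x+e_j)$ forces $|x_i-x_j+1|=|x_i-x_j-1|$, that is, $x_i=x_j$.

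Now sum $m$ copies of $f_2$ over disjoint blocks of coordinates, and add $\frac12(z_j-\frac12)^2$ for each remaining coordinate. For small $s$ the sum $f_0$ is $m$-flat. For small $c_0$, all functions $f_0+\psi$ with $\psi\in\Psi(c_0)$ belong to $\mathcal F(n,\delta)$ after one common translation. Apply Lemma 4.2. ∎

## 5. The Lower Bound for a Variable Step-size

Blocks give only the ratios $m/n\approx1/b$, and they use a prescribed $h$. We now remove both restrictions. We replace the block projection by one with small off-diagonal entries, and let those entries act through a periodic function. A forward difference then changes just one argument of a symmetric convex function, which lets us locate all the zeros. At the end we make the function homogeneous.

Fix $\delta$ and let $b$ be large. Until the final reduction, the constants $C$ and those in $O(\cdot)$ depend only on $\delta$. Put

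$$\zeta=3\sqrt{(\log b)/b},\qquad R=b^{1/4}.$$

**Lemma 5.1:** For every $a\in(0,1)$ there is an orthogonal projection $P$ on $\mathbb R^b$ with $P\mathbf 1=0$ and constant diagonal, such that all entries of $P-aI$ have modulus at most $\zeta$.

**Proof:** Select each integer $1\le l<b/2$ independently with probability $a$, and put

$$P_{ij}=\frac2b\sum_{l\ \rm selected}\cos\frac{2\pi l(i-j)}b.$$

This is the projection onto the selected Fourier modes. The mean of each entry is within $2/b$ of the corresponding entry of $aI$. By Hoeffding's inequality, an entry deviates from its mean by more than $2\zeta/3$ with probability at most $2b^{-4}$. There are at most $b$ distinct entries, so some selection works. ∎

Write $P=UU^T$, where $U$ has $m$ orthonormal columns, and put $\alpha=\sqrt{m/b}$. We shall choose $a$ so that $\delta/2\le\alpha\le\delta$. Define

$$T=P-\alpha^2I,\qquad \ell=\alpha(1+\alpha),\qquad \Lambda=2\alpha+21\zeta\log(b+1)/\ell.$$

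Thus $T$ has zero diagonal, $|T|\le1$, $T\mathbf 1=-\alpha^2\mathbf 1$, and $\Lambda=2\alpha+O(1/R)$. Define a norm by

$$\Lambda\|v\|^2=2\alpha\ell|v|^2+5\zeta|v|_1^2,$$

and let $\|\cdot\|_*$ be its dual. Then $\|u\|_*\le C|u|$ and $\|\mathbf 1\|_*\le\sqrt{\Lambda/(5\zeta)}\le CR$.

The matrix $T^2=(1-2\alpha^2)P+\alpha^4I$ has diagonal $\alpha^2(1-\alpha^2)$, and its other entries have modulus at most $\zeta$. So for any diagonal $D$ with $|D|\le1$,

$$|(\ell I+DT)v|^2\le\big[\ell^2+\alpha^2(1-\alpha^2)\big]|v|^2+(2\ell+1)\zeta|v|_1^2\le\Lambda\|v\|^2,$$

because the bracket equals $2\alpha\ell$ and $\ell\le2$. By duality,

$$\|(\ell I+TD)u\|_*^2\le\Lambda|u|^2. \tag{5.1}$$

**Lemma 5.2:** There is a smooth convex function $S\ge0$ on $\mathbb R^b$, invariant under permutations and with gradient in $\Delta$, such that:

(i) $S(y)=0$ and $S(y+\ell e_i)=y_i+\ell/2$ for $y$ near $0$;

(ii) $u^T\nabla^2S(y)u\le\|u\|_*^2$ for all $y$ and $u$;

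(iii) $S(y+\ell e_i)-S(y+\ell e_j)$ lies between $0$ and $y_i-y_j$, and has modulus at most $\ell$.

**Proof:** Define $q$ on $[0,1]$ by

$$q(0)=0,\qquad q(1)=\ell/2,\qquad \Lambda q''(p)=2\alpha\ell+\frac{10\zeta}{p+1/b},$$

and put $S(y)=\max_{p\in\Delta}\{y^Tp-\sum_iq(p_i)\}$. On $\Delta$ we have $\sum(p_i+1/b)\le2$, so the Cauchy–Schwarz inequality gives $\sum q''(p_i)v_i^2\ge\|v\|^2$. The conjugate of a function that is $1$-strongly convex in a norm has a gradient that is $1$-Lipschitz from the dual norm to that norm [11, Theorem 1]. This applies to $S$.

Both $\int_0^1pq''$ and $\int_0^1(1-p)q''$ are at most $(\alpha\ell+10\zeta\log(b+1))/\Lambda<\ell/2$. Hence $q'(0)>0$ and $q'(1)<\ell$. The maximizer is therefore $0$ near $y=0$, and $e_i$ near $y=\ell e_i$. This proves (i).

Now convolve $S$ with a smooth radial probability density of small support. The properties already established are preserved, and (ii) follows.

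For (iii), consider the line through $y+\ell e_i$ and $y+\ell e_j$. On it $S$ is an even, convex, $\frac12$-Lipschitz function $g$ of the difference of the $i$th and $j$th coordinates. The quantity in (iii) is $g(\ell+y_i-y_j)-g(\ell-y_i+y_j)$, which lies between $0$ and $y_i-y_j$. Also, both values of $S$ lie in $[S(y),S(y)+\ell]$. ∎

Fix a smooth function $\sigma$ of period $1$ such that $|\sigma'|\le1$, $\sigma(t)=t$ near $0$, and

$$\sigma'(t)>0\quad\text{for }|t|\le(1+\delta)/4. \tag{5.2}$$

It exists because this interval is shorter than the period. Fix also a smooth nonincreasing $\chi_0$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Let $\Pi$ project onto $\mathbf 1^\perp$, and write $z=t\mathbf 1+v$ with $v=\Pi z$. For a ramp $d$ define

$$y(z)=\ell z+T\sigma(z)-U\,d(U^T\sigma(z)),\qquad H(z)=S(y(z)),\qquad \chi(z)=\chi_0\big(t^2+|v|^2/R^2\big),$$

$$K=\chi H,\qquad z_0=\tfrac12(1-\alpha)\mathbf 1,\qquad f_0(z)=\tfrac12(1+\alpha)|z-z_0|^2-K(z). \tag{5.3}$$

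Periodicity gives the identity

$$y(x+e_i)=y(x)+\ell e_i. \tag{5.4}$$

The set $\mathcal D=\{|t|\le2,\ |v|\le2R\}$ contains all points within distance $1$ of the support of $\chi$.

**Lemma 5.3:** If the $C^2$ norm of $d$ is small enough, then $H\le CR$ on $\mathcal D$, $|\nabla^2f_0-I|\le\alpha+C/R$, and

$$|K|,\ |\mathbf 1^T\nabla K|,\ |\nabla^2K\,\mathbf 1|\le CR,\qquad |\nabla K|,\ |\nabla^2K|\le C,\qquad |\mathbf 1^T\nabla^2K\,\mathbf 1|\le CR^2. \tag{5.5}$$

**Proof:** On the compact set $\mathcal D$, the function $H$ depends continuously on $d$ in the $C^2$ norm. So it suffices to treat $d=0$. With $p=\nabla S(y(z))\in\Delta$ and $Y=\ell I+T\,{\rm diag}(\sigma'(z))$, we have

$$\nabla H=Y^Tp,\qquad \nabla^2H=Y^T\nabla^2S\,Y+{\rm diag}\big((Tp)_i\,\sigma''(z_i)\big).$$

By (5.1) and Lemma 5.2(ii), the first term of $\nabla^2H$ lies between $0$ and $\Lambda I$. The second has entries $O(\zeta)$, and its diagonal has Euclidean norm $O(1)$. Also $|\nabla H|\le C$.

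On $\mathcal D$ we have, with errors measured in the Euclidean norm,

$$y(z)=(\ell t-\alpha^2\sigma(t))\mathbf 1+O(R),\qquad Y\mathbf 1=(\ell-\alpha^2\sigma'(t))\mathbf 1+O(R).$$

Since $S(0)=0$ and $\nabla S\in\Delta$, these give $H\le CR$ and $|\mathbf 1^T\nabla H|\le CR$. They also give $\|Y\mathbf 1\|_*\le CR$. By Lemma 5.2(ii) and the Cauchy–Schwarz inequality for $\nabla^2S$,

$$|\nabla^2H\,\mathbf 1|\le CR,\qquad |\mathbf 1^T\nabla^2H\,\mathbf 1|\le C(R^2+\sqrt b)=O(R^2).$$

In the derivatives of $\chi$ up to order two, each differentiation along a unit vector contributes a factor $O(1/R)$, and each differentiation along $\mathbf 1$ a factor $O(1)$. The product rule now gives (5.5) and $\nabla^2K=\chi\nabla^2H+O(1/R)$. Thus the eigenvalues of $\nabla^2K$ lie in $[-C/R,\ 2\alpha+C/R]$, which proves the bound on $\nabla^2f_0-I$. ∎

**Lemma 5.4:** If the width $s$ and the $C^2$ norm of $d$ are small enough, then $f_0$ is $m$-flat.

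**Proof:** Write $y=y(x)$, $S_i=S(y+\ell e_i)$ and $\chi_i=\chi(x+e_i)$ for $1\le i\le b$. By (5.3) and (5.4),

$$F_0(x)_i=(1+\alpha)x_i+\ell/2-\chi_iS_i+\chi(x)S(y). \tag{5.6}$$

By Lemma 5.2(i), near $0$ this becomes

$$F_0(x)=(1+\alpha)x-y=(I-P)x+Ud(U^Tx). \tag{5.7}$$

The neighborhood can be taken independent of $s$ and $d$, provided $|d'|\le1$. It remains to show that every zero $x=t\mathbf 1+v$ of $F_0$ lies in this neighborhood.

*Ordering of the components.* Suppose $x_i>x_j$. Since $|\Pi(x+e_i)|^2=|v|^2+2v_i+1-1/b$, we have $\chi_i\le\chi_j$. Subtracting two of the equations $F_0(x)_i=0$ gives

$$0<(1+\alpha)(x_i-x_j)=\chi_i(S_i-S_j)+(\chi_i-\chi_j)S_j\le\chi_i(S_i-S_j).$$

By Lemma 5.2(iii),

$$(1+\alpha)(x_i-x_j)\le\min(y_i-y_j,\ \ell). \tag{5.8}$$

*Range of the components.* By (5.8), $|v_i|\le1$ for all $i$. If $\chi_i\ne\chi(x)$, then $x$ and $x+e_i$ lie in $\mathcal D$. In that case $|\chi_i-\chi(x)|\le C/R^2$ and $S_i\le CR$. So (5.6) gives

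$$(1+\alpha)x_i+\ell/2=\chi(x)\big(S_i-S(y)\big)+O(1/R).$$

As $0\le S_i-S(y)\le\ell$, we obtain $|x_i|\le\alpha/2+O(1/R)$. For large $b$, all components therefore lie in the interval (5.2).

*Four nonnegative terms.* Put $\theta=y-(1+\alpha)x$ and $\bar x=\sigma(x)$. The definition of $y$ reads

$$\theta+(1-\alpha^2)(x-\bar x)+(I-P)\bar x+Ud(U^T\bar x)=0. \tag{5.9}$$

Take the inner product with $\Pi\bar x$, and use

$$u^T\Pi\bar x=\frac1b\sum_{i<j}(u_i-u_j)(\bar x_i-\bar x_j).$$

If $x_i>x_j$, then $\bar x_i>\bar x_j$ by (5.2), $\theta_i\ge\theta_j$ by (5.8), and $x_i-\bar x_i\ge x_j-\bar x_j$ because $\sigma'\le1$. So the first two terms of (5.9) contribute nonnegative amounts. Since $U^T\mathbf 1=0$, the last two contribute $|(\Pi-P)\bar x|^2$ and $d(U^T\bar x)^TU^T\bar x$, which are also nonnegative.

All four contributions must vanish. The second shows that $x-\bar x$ is a multiple of $\mathbf 1$. The third gives $\Pi\bar x=P\bar x$, and the fourth gives $U^T\bar x\in[-s,s]^m$. Hence $v=P\bar x$ and $|v|\le s\sqrt m$.

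*The mean.* We have $|t|<1/2$, so for small $s$ all the cutoffs in (5.6) equal $1$. Moreover

$$y=t'\mathbf 1+O(|v|),\qquad t'=\ell t-\alpha^2\sigma(t),\qquad |t'|\le\ell|t|.$$

The function $t'\mapsto S(t'\mathbf 1+\ell e_i)-S(t'\mathbf 1)$ is $1$-Lipschitz and equals $\ell/2$ at $0$. Thus (5.6) gives $(1+\alpha)|t|\le\ell|t|+O(|v|)$. Since $1+\alpha-\ell=1-\alpha^2\ge1-\delta^2$, we get $|t|=O(|v|)$. For small $s$, then, $x$ lies where (5.7) holds, and so $x\in U[-s,s]^m$. ∎

**Theorem 5.5:** For every $\delta\in(0,1)$ there are constants $C_\delta$ and $n_\delta$ such that, for all $n\ge n_\delta$,

$$N(\varepsilon)=\Omega\big(\varepsilon^{-\delta^2n/2+C_\delta n^{5/6}}\big).$$

The bound holds even on the functions of $\mathcal F(n,\delta)$ whose minimizer is the origin.

**Proof:** Put $k=\lceil n^{5/6}\rceil$ and $b=n-k$. Apply Lemma 5.1 with $a=\delta^2-C'n^{-1/6}$, where $C'$ is chosen below. For large $n$ we have $\delta/2\le\alpha\le\delta$.

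Take $f_0$ as in Lemmas 5.3 and 5.4. For $\psi\in\Psi(c_0)$ put $f=f_0+\psi$ and $\tilde K=K-\psi$. The support of $\tilde K$ lies in $\mathcal D$. For small $c_0$, the bounds of Lemma 5.3 on $f_0$ and $K$ hold for $f$ and $\tilde K$, after doubling $C$.

On $\mathbb R^b\times\mathbb R^k$ define

$$\hat f(z,w)=\tfrac12(1+\alpha)|z|^2+\tfrac12|w|^2-\tau^2\tilde K(z_0+z/\tau),\qquad \tau=2|w|/\sqrt k,$$

where the last term is $0$ for $w=0$. This function is positively homogeneous of degree two. It is smooth away from the origin, because $\tilde K$ has compact support, and it is $C^1$ at the origin.

*Membership in the class.* Let $B(z,\tau)=\tau^2\tilde K(z_0+\xi)$, where $\xi=z/\tau$. Then

$$B_{zz}=\nabla^2\tilde K,\qquad B_{z\tau}=\nabla\tilde K-\nabla^2\tilde K\,\xi,$$

$$B_{\tau\tau}=2\tilde K-2\xi^T\nabla\tilde K+\xi^T\nabla^2\tilde K\,\xi,\qquad B_\tau/\tau=2\tilde K-\xi^T\nabla\tilde K.$$

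On the support, $\xi$ is a bounded multiple of $\mathbf 1$ plus a vector of norm at most $2R$. By (5.5), $|B_{z\tau}|\le CR$ and $|B_{\tau\tau}|,\ |B_\tau/\tau|\le CR^2$.

In the variables $(z,w)$, the mixed block of the Hessian of $B$ has norm $2|B_{z\tau}|/\sqrt k$. The $ww$ block has eigenvalues $4B_{\tau\tau}/k$ and $4B_\tau/(k\tau)$. Therefore

$$|\nabla^2\hat f-I|\le\alpha+O\big(1/R+R/\sqrt k+R^2/k\big)=\alpha+O(n^{-1/6}).$$

The implied constant does not depend on $C'$, whereas $\delta-\alpha\ge(C'n^{-1/6}-\zeta)/2$. So we can fix $C'$, depending only on $\delta$, such that this bound is below $\delta$ for all large $n$. Then $\hat f\in\mathcal F(n,\delta)$, its minimizer is $0$, and

$$m=\alpha^2b\ge\delta^2n-O(n^{5/6}).$$

*Reduction.* From here on, constants may depend on $n$. Let $\hat F$ be the difference gradient of $\hat f$ for $h=1$. Suppose $(X,h)$ satisfies (2.2) for $\hat f$. By homogeneity, $(z,w)=X/h$ satisfies $|\hat F(z,w)|\le\varepsilon/h\le\varepsilon$.

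For fixed $z$, the function $\hat f(z,w)-\frac\mu2|w|^2$ is convex and radial in $w$, hence nondecreasing in $|w|$. It follows that

$$|\hat f(z,w+e_j)-\hat f(z,w)|\ge\tfrac\mu2\big||w+e_j|^2-|w|^2\big|=\mu\,|w_j+\tfrac12|.$$

Thus $|w+\frac12\mathbf 1|\le\varepsilon/\mu$. Since $\hat F$ is Lipschitz by (2.3), we obtain $|\hat F(z,-\frac12\mathbf 1)|=O(\varepsilon)$. At $w=-\frac12\mathbf 1$ we have $\tau=1$, and the first $b$ components of $\hat F$ form the difference gradient $F(z_0+z)$ of $f$. Hence $|F(z_0+z)|=O(\varepsilon)$.

One evaluation of $\hat f$ and its gradient needs at most one evaluation of $f$ and its gradient. Lemma 4.2 now gives $N(\varepsilon)=\Omega(\varepsilon^{-(m-1)/2})$. ∎

## 6. Application

We first collect the upper and lower bounds.

**Theorem 6.1:** Let $0<\delta<1$ and $m=\lfloor\delta^2n\rfloor$.

(i) For $n$ large in terms of $\delta$,

$$\frac{\delta^2n}2-C_\delta n^{5/6}\le\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log N_1(\varepsilon)}{\log(1/\varepsilon)}\le\frac{\delta^2n}2.$$

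The same inequalities hold if only deterministic algorithms are admitted.

(ii) If $m\ge2$ and $\delta^2\lfloor n/m\rfloor>1$, then $N_1(\varepsilon)=\Theta(\varepsilon^{-(m-1)/2})$.

(iii) If $\delta^2n<2$, then $N_1(\varepsilon)=O(\log^2(1/\varepsilon))$.

**Proof:** Combine Theorems 3.2, 4.3 and 5.5. ∎

The hypothesis of (ii) holds for all large $n$ when $\delta^2n$ is held at a non-integer value above $2$. As an example, take condition number $2$, so that $\delta=1/3$. With a fixed step-size, the randomized cost is $O(\log^2(1/\varepsilon))$ for $n\le17$. It has exact order $\varepsilon^{-1}$ for $n=30$, $\varepsilon^{-2}$ for $n=50$, and $\varepsilon^{-3}$ for $n=70$.

Now take any algorithm of [14], such as the modified dog-leg method, and replace its step-size rule by a rule that produces scalars $h^k\ge1$. The next theorem applies whatever matrices, step bounds and special iterations are used.

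**Theorem 6.2:** Let $n\ge n_\delta$ and $p=\delta^2n/2-C_\delta n^{5/6}>0$. Consider a deterministic method that makes a bounded number of evaluations per iteration and computes $\bar g(x^k,h^k)$ with $h^k\ge1$. There is $c>0$ such that, for every large $M$, some $f\in\mathcal F(n,\delta)$ gives

$$\min_{k\le M}|\bar g(x^k,h^k)|>c\,M^{-1/p}.$$

**Proof:** Otherwise, running $M$ iterations and returning the best pair would give $N(cM^{-1/p})=O(M)$, with a constant independent of $c$. For small $c$ this contradicts Theorem 5.5. ∎

This is a worst-case statement, in which $f$ may depend on $M$. The hard functions satisfy (2.1), but no uniform bound on their third derivatives is claimed. The exact exponent for every pair $(n,\delta)$ remains open, and so does the question whether deterministic algorithms attain the order in Theorem 6.1(ii).

## References

(1) Attias, I., Dagan, Y., Daskalakis, C., Yao, R., and Zampetakis, M., Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884.

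(2) Berahas, A. S., Cao, L., Choromanski, K., and Scheinberg, K., A theoretical and empirical comparison of gradient approximations in derivative-free optimization, Found. Comput. Math. 22 (2022).

(3) Cartis, C., Gould, N. I. M., and Toint, Ph. L., On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization, SIAM J. Optim. 22 (2012).

(4) Chen, X., and Deng, X., Matching algorithmic bounds for finding a Brouwer fixed point, J. ACM 55 (2008).

(5) Chen, X., and Teng, S.-H., Paths beyond local search: a nearly tight bound for randomized fixed-point computation, arXiv:cs/0702088; conference version in FOCS 2007.

(6) Dorn, Y., et al., Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345.

(7) Douady, A., and Oesterlé, J., Dimension de Hausdorff des attracteurs, C. R. Acad. Sci. Paris 290 (1980).

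(8) Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A., Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989).

(9) Kelley, C. T., Implicit Filtering, SIAM, 2011.

(10) Kerger, P., Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335.

(11) Nesterov, Yu., Smooth minimization of non-smooth functions, Math. Program. 103 (2005).

(12) Powell, M. J. D., Convergence properties of a class of minimization algorithms, in Nonlinear Programming 2, Academic Press, 1975.

(13) Taylor, A. B., Hendrickx, J. M., and Glineur, F., Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).

(14) Ting, A. C., On the convergence of a class of derivative-free minimization algorithms, Report CS75005-R, Virginia Polytechnic Institute and State University, 1975.

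(15) Wu, W., et al., Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization, arXiv:2609.18728.
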